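# Scaling Bayesian Inversion to Vanishing Noise without Adjoints using Random Autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emulators and autoencoders are used in Bayesian inverse problems because forward solves are expensive, the parameter is a function, and adjoints are often unavailable. Accurate data make this harder: at noise level $\sigma$, the posterior lies within about $\sigma$ of a curved, infinite-dimensional manifold. We show that these difficulties can be overcome together. For a Gaussian prior and $m$ observations, we construct a Metropolis algorithm that moves in a $2m$-dimensional latent space, redrawn at every step. It uses only values of the forward map and is exactly reversible. Under a curvature bound and an isoperimetric inequality, its mixing time from a warm start is polynomial in $m$ and does not depend on the dimension or the noise level. The cost of a step grows only like $\log\log(1/\sigma)$. Without isoperimetry or a warm start, we prove that any smooth forward map whose Jacobian has full rank almost everywhere admits posterior sampling, for typical data, with $O(1)+2m\log\log(1/\sigma)/\log(m+1)$ forward solves. A lower bound for all randomized algorithms matches the leading term up to an absolute constant.

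## 1 Introduction

The cost of Bayesian uncertainty quantification (UQ) for a differential equation model is mainly the number of times the model is solved. Three features raise this number: a high-dimensional parameter, the lack of an adjoint code, and accurate data.

The calibrate–emulate–sample scheme [11] avoids adjoints by running Markov chain Monte Carlo (MCMC) on an emulator. Lan, Li and Shahbaba [18] take it to thousands of dimensions. They differentiate a neural emulator to obtain gradient-based proposals, and they run the chain in the latent space of a trained autoencoder. Their samples are approximate, since the emulator is inexact and the decoder misses part of the parameter space. This leaves a basic question. Can a chain that works in a small latent space, and sees only values of the forward map, be exact and efficient however fine the mesh and however accurate the data?

Earlier methods meet some of these requirements. The preconditioned Crank–Nicolson algorithm [12] needs no derivatives and has a dimension-independent spectral gap [1, 16]. However, random-walk proposals slow down by a power of $1/\sigma$ on concentrated posteriors [6]. Likelihood-informed and geometric samplers [5, 13] use adjoints to adapt to the concentration. For Hessian-based proposals, Rudolf and Sprungk [23] prove a noise-independent spectral gap for Gaussian posteriors. For other posteriors that concentrate at a point or on a linear subspace, they control the acceptance rate and the jump distance. Curved ridges can be followed by randomize-then-optimize [4], by projection onto a manifold [28], or by manifold lifting [2], all of which use the Jacobian. Recent work also finds low-dimensional posterior structure without gradients [8, 22, 27]. For posteriors concentrating on curved manifolds, we know of no mixing bound that is uniform in both dimension and noise, even when adjoints are allowed.

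Our decoder is not trained. It forms unit-norm combinations of the current state and $2m$ fresh prior samples, as in gradual deformation [17], random mixing [3] and elliptical slice sampling [20]. Half of the latent directions generate a move, and the other half restore the fit to the data. The main estimate shows that these random directions control the residual as well as the rows of the Jacobian would, with errors that do not depend on the dimension. This gives three results:

1. an exact, derivative-free chain with a polynomial mixing bound that is uniform in dimension and noise (Theorem 3.1);
2. a reduction of every small noise level to one fixed noise level, at doubly logarithmic cost (Theorem 3.2 and Corollary 3.3);
3. a matching lower bound on that cost (Theorem 3.4).

Section 2 describes the setting. Section 3 gives the algorithm and the theorems, Section 4 illustrates them, and Section 5 discusses what remains open. The proofs are in the appendices.

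## 2 Bayesian UQ for Inverse Problems: Small Noise and Forward Solves

Let $\mathbb X$ be a separable Banach space, of finite or infinite dimension, with a Gaussian prior $\mu_0=\mathcal N(0,\mathcal C)$, $\mathcal C\ne0$. The data $y\in\mathbb R^m$ equal $\mathcal G(u)$ plus $\mathcal N(0,\Gamma)$ noise. The posterior is

$$
\mu(du)\propto e^{-|r(u)|^2/2}\mu_0(du),\qquad r(u)=\Gamma^{-1/2}(\mathcal G(u)-y).
$$

When $\Gamma=\sigma^2I$ we write $\mu_\sigma$. We use $|\cdot|$ for the Euclidean norm and $|\cdot|_{\mathcal C}$ for the Cameron–Martin norm. A *forward solve* is an exact evaluation of $\mathcal G$ at one point. We count forward solves only.

### 2.1 Nonlinearity – Relative Curvature

Fix a continuous seminorm $\|\cdot\|$ on $\mathbb X$ and numbers $\kappa,R,\Lambda\ge1$, with $\int\|u\|^2d\mu_0\le\kappa$. This implies $\|v\|\le\sqrt\kappa\,|v|_{\mathcal C}$.

For a $C^1$ map $F:\mathbb X\to\mathbb R^m$ and $\vartheta\in\{0,1\}$, put $M(u)=(\vartheta I+DF(u)\,\mathcal C\,DF(u)^*)^{1/2}$. Let $\Omega_\vartheta(F)$ be the set of $u$ such that

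$$
\Lambda^{-1}I\preceq M(u)\preceq\Lambda I,\tag{2.1}
$$

$$
|M(u)^{-1}(DF(u_1)-DF(u_2))v|\le\|u_1-u_2\|\,\|v\|\quad\text{for all }v\text{ and }\|u_i-u\|<1,\tag{2.2}
$$

$$
\|u\|\le R\sqrt\kappa,\qquad |M(u)^{-1}DF(u)u|\le R.\tag{2.3}
$$

Condition (2.2) is the affine covariant Lipschitz condition from the theory of Newton's method [15]. Its constant is absorbed in the seminorm, so $\kappa$ measures curvature. Nothing is assumed about which directions the data inform, and these directions may vary with $u$.

If $\Gamma=\sigma^2I$ with $\sigma\le1$, then $\Omega_0(\mathcal G)\subset\Omega_1(r)$, where the second set is defined with the same $\kappa,R$ and with $2\Lambda/\sigma$ in place of $\Lambda$. The noise level therefore enters only through $\Lambda$.

### 2.2 Bottlenecks – Isoperimetry

Define

$$
\operatorname{dist}(u,u')^2=|u-u'|_{\mathcal C}^2+|r(u)-r(u')|^2 .
$$

We say that $\mu$ has *isoperimetric constant* $\alpha\in(0,1]$ if

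$$
\mu\big(\mathbb X\setminus(S_1\cup S_2)\big)\ge\alpha\delta\min\{\mu(S_1),\mu(S_2)\}\tag{2.4}
$$

whenever $\delta\le1$ and the Borel sets $S_1,S_2$ are at distance at least $\delta$. Our distance is at most the geodesic distance of the Gauss–Newton metric used in geometric MCMC [5]. Thus (2.4) follows from a Cheeger inequality in that metric. It does not require log-concavity.

## 3 Scaling to Vanishing Noise with Random Autoencoders

We first construct a move for a target

$$
\pi(dx)\propto\exp\big(-|F(x)|^2/2\varepsilon^2\big)\,\gamma(dx),
$$

where $\gamma$ is a centred Gaussian measure, $F$ takes values in $\mathbb R^m$, and the *width* $\varepsilon\le1/2$ is small. Throughout, $J=2m$ and $\tau\in(0,1/2]$ is a step size.

### 3.1 Dimension Reduction – A Rotating Ensemble

Given $x$, draw independent $\xi_1,\dots,\xi_J\sim\gamma$. Write $\Xi=(\xi_1,\dots,\xi_J)$ and $U=(x,\Xi)$. The decoder is

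$$
\psi_U(a)=\rho x+\Xi z,\qquad z=\tau a/\sqrt J,\qquad\rho=\sqrt{1-|z|^2},
$$

defined for $a\in\mathbb R^J$ with $|z|<1$. The current state has code $0$ and is reconstructed exactly.

A move to $x'=\psi_U(a)$ rotates the whole ensemble:

$$
U'=U\begin{pmatrix}\rho&-z^{\mathsf T}\\ z&I-\frac{zz^{\mathsf T}}{1+\rho}\end{pmatrix}
=\Big(x',\ \Xi-\frac{(x+x')z^{\mathsf T}}{1+\rho}\Big).\tag{3.1}
$$

The matrix is orthogonal, and replacing $z$ by $-z$ transposes it. Hence $(U,a)\mapsto(U',-a)$ is an involution that preserves $\gamma^{\otimes(J+1)}(dU)\,da$, and $\psi_{U'}(-a)=x$. In particular, the decoder needs no volume correction.

### 3.2 Emulation – Finite Differences in the Latent Space

The proposal takes a tangent step and then returns to $\{F=0\}$, as in [28]. The return uses Shamanskii's method [10, 24], which reuses each Jacobian for several Newton iterations. Set

$$
h=\varepsilon^2/J,\qquad k=\lceil\log_{m+1}\log_2\varepsilon^{-2}\rceil .
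$$

All Jacobians in the algorithm are forward differences with increment $h$.

**Algorithm 1 (latent proposal of width $\varepsilon$).**

1. Compute the Jacobian $\hat A\in\mathbb R^{m\times J}$ of $F\circ\psi_U$ at $0$. Put $N=\hat A^{\mathsf T}(\hat A\hat A^{\mathsf T})^{-1/2}$.
2. Draw a standard Gaussian vector $t$ in $\ker\hat A$. Set $b=0\in\mathbb R^m$.
3. Perform $k$ rounds. In each, compute the Jacobian $L$ of $b\mapsto F(\psi_U(t+Nb))$ at the current $b$, and then apply $m$ times the update $b\leftarrow b-L^{-1}F(\psi_U(t+Nb))$.
4. Call the result $\hat b$ and recompute $L$ there. Draw $\zeta\sim\mathcal N(0,I_m)$ and return $a=t+N(\hat b+\varepsilon L^{-1}\zeta)$.

No proposal is made if a required inverse does not exist or a code leaves the domain of the decoder. The algorithm uses at most $2mk+3m+2$ evaluations of $F$.

Every code has a unique orthogonal decomposition $a=t+Nb$. Given $U$, the component $t$ determines $\hat b$ and $L$, and then $\zeta=L(b-\hat b)/\varepsilon$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^J$. The proposal therefore has the sub-probability density

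$$
q_U^\varepsilon(a)=\varepsilon^{-m}\varphi(a)\,e^{-|F(x')|^2/2\varepsilon^2}\,W_\varepsilon(U,a),\tag{3.2}
$$

where

$$
W_\varepsilon(U,a)=|\det L|\exp\Big(\frac{|b|^2}{2}+\frac{|F(x')|^2}{2\varepsilon^2}-\frac{|\zeta|^2}{2}\Big).\tag{3.3}
$$

We set $W_\varepsilon=0$ where the algorithm fails. This density is exact, whatever errors the finite differences and the Newton iterations make.

### 3.3 Sampling – Random Autoencoder MCMC

To treat an arbitrary noise covariance, we lift the problem as in [2], but leave a small part of the noise in the likelihood. Put

$$
\varepsilon=\tau^4/\Lambda^3,\qquad c=\sqrt{1-\varepsilon^2},\qquad\gamma=\mu_0\otimes\mathcal N(0,I_m),\qquad F(u,\eta)=r(u)-c\eta .
$$

Under $\pi$, the law of $u$ is exactly $\mu$, and $\eta\mid u\sim\mathcal N(c\,r(u),\varepsilon^2I)$.

**Algorithm 2 (one step from $u$).**

1. Draw $\eta\sim\mathcal N(c\,r(u),\varepsilon^2I)$ and set $x=(u,\eta)$.
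2. Draw $\Xi$, obtain $a$ from Algorithm 1, and form $U'$ by (3.1).
3. With probability $1\wedge W_\varepsilon(U',-a)/W_\varepsilon(U,a)$, move to the $u$-component of $x'$. Otherwise, or if there is no proposal, stay at $u$.

Let $P$ be this kernel and let $\bar P=(I+P)/2$.

**Theorem 3.1.** *For every measurable $\mathcal G$, the kernel $P$ is reversible with respect to $\mu$, and a step uses*

$$
O\Big(m+\frac{m\log\log(2\Lambda/\tau)}{\log(m+1)}\Big)
$$

*forward solves. Moreover, there are absolute constants $\beta,C>0$ with the following property. Let $p\in(0,1)$, $w\ge1$ and $\tau\le\beta/(R+\kappa\sqrt m)$. Suppose that $\mathcal G$ is $C^1$, that $\mu$ has isoperimetric constant $\alpha$, and that*

$$
\mu\big(\Omega_1(r)\cap\{|r|\le R\}\big)\ge1-\frac{\beta\alpha\tau p}{4w}.\tag{3.4}
$$

*Then every initial law $\nu\le w\mu$ satisfies*

$$
d_{\rm TV}(\nu\bar P^n,\mu)\le p\qquad\text{for all }n\ge\frac{C}{\alpha^2\tau^2}\log\frac{2w}{p}.
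$$

*Proof.* See Appendix B. ∎

**Remark 1.** With the largest permitted step, the bound is $O\big(\alpha^{-2}(R^2+m\kappa^2)\log(2w/p)\big)$ steps. It involves neither the dimension nor $\Lambda$. Apart from the iterated logarithm, a step costs the same order as the $m$ adjoint solves needed to form one Jacobian.

### 3.4 Calibration – From a Fixed Noise Level to Any Smaller One

The same proposal turns a sample at one noise level into a sample at any smaller level. No lifting is used here.

**Theorem 3.2.** *For $p\in(0,1/4)$ and $K_0\ge1$ there is $\beta=\beta(p,K_0)>0$ such that the following holds. Let $\mathcal G$ be $C^1$, $\tau\le\beta/(R+\kappa\sqrt m)$ and $0<\sigma\le\sigma_1\le\tau^4/\Lambda^3$. Suppose that*

$$
\mu_s\big(\Omega_0(\mathcal G)\cap\{|\mathcal G-y|\le K_0s\sqrt m\}\big)\ge1-p\qquad\text{for }s\in\{\sigma,\sigma_1\}.\tag{3.5}
$$

*Draw $x\sim\mu_{\sigma_1}$ and run Algorithm 1 once, with $\gamma=\mu_0$, $F=\mathcal G-y$ and width $\sigma$. Output $\psi_U(a)$, or $x$ if there is no proposal. The law of the output is within $4p$ of $\mu_\sigma$ in total variation.*

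**Corollary 3.3.** *Suppose that $D\mathcal G$ is Lipschitz on bounded sets and that $D\mathcal G\,\mathcal C\,D\mathcal G^*$ is invertible $\mu_0$-almost everywhere. For every $p>0$ there are $N_0$ and $\sigma_1>0$, depending on $\mathcal G,\mu_0,p$, with the following property. For each $\sigma\le\sigma_1$, an algorithm using at most*

$$
N_0+\frac{2m}{\log(m+1)}\log\log\frac1\sigma\tag{3.6}
$$

*forward solves has an output law $\hat\mu_\sigma$ with $\mathbb E_y\,d_{\rm TV}(\hat\mu_\sigma,\mu_\sigma)\le p$. The expectation is over data generated from the prior at noise level $\sigma$.*

*Proof.* See Appendix C for both statements. ∎

The leading term of (3.6) cannot be improved by more than an absolute factor. Let $\mathcal A_m$ be the class of $C^2$ maps $\mathcal G:\mathbb R^m\to\mathbb R^m$ such that $|\mathcal G(0)|\le1$, $|D\mathcal G-I|_{\rm op}\le1/2$, and $D\mathcal G$ is $1$-Lipschitz in operator norm. Take $\mu_0=\mathcal N(0,I)$ and $y=0$.

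**Theorem 3.4.** *Fix $m\ge2$ and $p\in(0,1/2]$. Let $Q(\sigma)$ be the least budget of forward solves with which an adaptive randomized algorithm can sample $\mu_\sigma$ to total variation error $p$ for every $\mathcal G\in\mathcal A_m$. As $\sigma\to0$,*

$$
\frac{m-1}{\log(4m)}-o(1)\ \le\ \frac{Q(\sigma)}{\log\log(1/\sigma)}\ \le\ \frac{2m}{\log(m+1)}+o(1).
$$

*Proof.* See Appendix D. ∎

**Remark 2.** Doubly logarithmic costs are classical in root finding [10, 21]. The results above say that, to leading order, drawing a sample from a posterior spread over an infinite-dimensional manifold is no more expensive than solving $m$ equations in $m$ unknowns.

## 4 Illustrations

### 4.1 Linear Gaussian Inverse Problem

Let $\mathcal G(u)=Au$. We may use the zero seminorm and $\kappa=1$. The posterior is Gaussian, and $\operatorname{dist}$ is its Cameron–Martin distance. Gaussian isoperimetry therefore gives (2.4) with an absolute $\alpha$.

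By Gaussian concentration, the set in (3.4) has posterior mass at least $1-\omega$ with

$$
R=O\big(|(\Gamma+A\mathcal CA^*)^{-1/2}y|+\sqrt m+\sqrt{\log(1/\omega)}\big).
$$

For data from the model, the first term is of order $\sqrt m$. The chain then mixes from a warm start in $O(m)$ steps, up to logarithms of $w/p$, whatever the singular values and singular vectors of $A$.

### 4.2 Nonlinear Banana-Shaped Inverse Problem

Let $\mu_0=\mathcal N(0,I_d)$. In an orthonormal basis unknown to the algorithm, write $u=(u_1,u_2)\in\mathbb R^m\times\mathbb R^{d-m}$ and let $\mathcal G(u)=u_1-g(u_2)$. Assume that $g$ is $L_g$-Lipschitz, that each $y_i+g_i$ is nonnegative and convex, and that

$$
|(Dg(v)-Dg(v'))v''|\le\|v-v'\|\,\|v''\|.
$$

Since $D\mathcal G\,D\mathcal G^{\mathsf T}\succeq I$, condition (2.2) holds for $r$, with $\vartheta=1$, at every point and every noise level.

Under $\mu_\sigma$, the density of $u_2$ is proportional to

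$$
\exp\Big(-\frac{|u_2|^2}{2}-\frac{|y+g(u_2)|^2}{2(1+\sigma^2)}\Big),
$$

which is $1$-strongly log-concave. With an independent standard Gaussian $\zeta$,

$$
u_1=\frac{y+g(u_2)}{1+\sigma^2}+\frac{\sigma\zeta}{\sqrt{1+\sigma^2}},\qquad
r=-\frac{\sigma(y+g(u_2))}{1+\sigma^2}+\frac{\zeta}{\sqrt{1+\sigma^2}} .
$$

The map $(u_2,\zeta)\mapsto(u,r)$ is $(1+L_g^2)^{1/2}$-Lipschitz. The Bakry–Ledoux isoperimetric inequality for strongly log-concave measures thus gives $\alpha^{-1}=O(1+L_g)$.

By Jensen's inequality, the density of $u_2$ relative to its prior is at most $\exp(\mathbb E_{\mu_0}|y+g|^2/2)$. Gaussian tail bounds then allow $R$ to be polynomial in $m,\kappa,L_g,|y+g(0)|$ and $\log(w/p)$. All hypotheses on the posterior in Theorem 3.1 therefore hold uniformly in $d$ and $\sigma$, although it concentrates on the curved graph of $y+g$.

### 4.3 Elliptic Inverse Problem

Consider the groundwater problem of [18], with a log-normal transmissivity and $m=25$ sensors, on $\mathbb X=C([0,1]^2)$. Its forward map is analytic, with a derivative that is Lipschitz on bounded sets. The prior has full support, so a nonzero analytic function vanishes only on a null set. Hence Corollary 3.3 applies as soon as the $25$ sensitivities are linearly independent at one parameter value.

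The latent dimension is $50$ on every mesh. For all $\sigma\ge10^{-100}$ we have $k\le2$, so passing from $\sigma_1$ to $\sigma$ takes at most $177$ forward solves.

## 5 Conclusion

A decoder that is redrawn at every step needs only twice as many latent coordinates as there are observations. With such a decoder, latent-space MCMC is exact, needs no adjoint, and pays for small noise only through an unavoidable iterated logarithm.

The results have limits. We have not proved (2.4) for the elliptic problem, and the constant $N_0$ in Corollary 3.3 comes from rejection sampling and can be at least exponential in $m$. We do not claim that the number of steps in Theorem 3.1 is optimal. Uniformity in $\sigma$ concerns observations with independent sensitivities, since $\kappa$ can grow when the observations are redundant. Finally, the analysis assumes exact forward solves. Allowing for solver error, and replacing $m$ by the number of informed directions, are natural next steps.

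## Appendix A. Estimates for One Proposal

Fix a base point $x_0$ and a matrix $M$ such that (2.1) and (2.2) hold for $F$ at $x_0$, with $M(x_0)$ replaced by $M$. Assume $\int\|x\|^2d\gamma\le\kappa$ and

$$
\tau\kappa\sqrt m\le\beta .
$$

All widths are at most $\varepsilon_0=\tau^4/\Lambda^3$. Put

$$
\bar F=M^{-1}F,\qquad A_U=D\bar F(x)\Xi/\sqrt J,\qquad D(U)=\tau^m\det M\,\det(A_UA_U^{\mathsf T})^{1/2}.
$$

For a tuple $Y=(y_j)$, let $\|Y\|_2^2=\sum_j\|y_j\|^2$, so that $\|Yv\|\le\|Y\|_2|v|$. Write $|\cdot|_{\rm F}$ and $|\cdot|_*$ for the Frobenius and nuclear norms.

For $K\ge1$, call $U=(x,\Xi)$ *$K$-regular* if

$$
\|x-x_0\|\le K\tau\sqrt\kappa,\quad\|x\|\le\frac{K\sqrt\kappa}{\tau},\quad|D\bar F(x)x|\le\frac{K\beta}{\tau},\quad|F(x)|\le K\varepsilon_0\sqrt m,\tag{A.1}
$$

$\|\Xi\|_2\le K\sqrt{J\kappa}$, and the singular values of $A_U$ lie in $[1/K,K]$. Call a code $a$ *$(K,\varepsilon)$-admissible* for $U$ if

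$$
|a|\le K\sqrt J,\qquad\|\Xi a\|\le K\sqrt{J\kappa},\qquad|F(\psi_U(a))|\le K\varepsilon\sqrt m .
$$

In this appendix, $C$ and the constants in $\lesssim$ and $O(\cdot)$ depend only on $K$. The number $\beta$ is sufficiently small in terms of $K$.

**Lemma A.1.** *Let $U$ be $K$-regular. Then $\hat A$ has rank $m$, and:*

*(i) If the draws in Algorithm 1 satisfy $|t|\le K\sqrt J$, $\|\Xi t\|\le K\sqrt{J\kappa}$ and $|\zeta|\le K\sqrt m$, it returns a $(C,\varepsilon)$-admissible code $a=t+Nb$ with $|b|\le1$.*

*(ii) Every $(K,\varepsilon)$-admissible code satisfies $W_\varepsilon(U,a)=D(U)e^{O(\beta)}$.*

*Proof.* **Linearization.** Put $f=\tau^{-1}\bar F\circ\psi_U$, and consider the convex set

$$
\mathcal K=\{a:\ |a|\le4K\sqrt J,\ \|\Xi a\|\le4K\sqrt{J\kappa}\}.
$$

On $\mathcal K$ we have $|z|\lesssim\tau$ and $1-\rho\lesssim\tau^2$. Hence $\|\psi_U(a)-x\|\lesssim\tau\sqrt\kappa\le\beta$, and (2.2) applies. Write

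$$
Y(a)=\tau^{-1}D\psi_U(a)=\frac{\Xi}{\sqrt J}-\frac{\tau xa^{\mathsf T}}{J\rho}.
$$

For $a\in\mathcal K$ and $s\in[0,1]$, both $\|Y(a)\|_2$ and $\|Y(sa)a\|$ are $O(\sqrt\kappa)$. Moreover,

$$
Df(a)-A_U=\big(D\bar F(\psi_U(a))-D\bar F(x)\big)Y(a)-\frac{\tau D\bar F(x)x\,a^{\mathsf T}}{J\rho}.
$$

The first term has $m$ rows and Frobenius norm $O(\tau\kappa)$. The second has rank at most one and norm $O(\beta/\sqrt J)$. This gives the first bound below. For the second, evaluate the identity at $sa$, apply it to $a$, and integrate over $s$:

$$
|Df(a)-A_U|_*\lesssim\beta,\qquad|f(a)-f(0)-A_Ua|\lesssim\beta.\tag{A.2}
$$

On $\mathcal K$ we also have $\|\psi_U(a)-\psi_U(a')\|\lesssim\tau\sqrt\kappa|a-a'|$ and $|D\bar F(\psi_U(a'))x|\lesssim\beta/\tau+\kappa\lesssim\beta/\tau$. The map $a\mapsto a/\rho$ has bounded derivative there. The product formula $Df=D\bar F(\psi_U)Y$ therefore yields

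$$
|Df(a)-Df(a')|_{\rm op}\lesssim\beta|a-a'|.\tag{A.3}
$$

For the rest of the proof, multiply $\hat A$ and $L$ on the left by $(\tau M)^{-1}$, so that they are finite differences of $f$. This changes neither the row space of $\hat A$ nor the iterates. By (A.3), $|\hat A-A_U|_{\rm F}\lesssim\beta h\sqrt J\le\beta/\sqrt J$. Thus (A.2) holds with $\hat A$ in place of $A_U$, and the singular values of $\hat A$ and $\hat AN$ lie in $[1/(2K),2K]$. Also, $|f(0)|\le K\Lambda\varepsilon_0\sqrt m/\tau\lesssim\beta$.

**Newton iteration.** Let $t\in\ker\hat A$ satisfy $|t|\le2K\sqrt J$ and $\|\Xi t\|\le2K\sqrt{J\kappa}$. For $|b|\le2$ we have $t+Nb\in\mathcal K$. The function $g(b)=f(t+Nb)$ satisfies

$$
|g(0)|\lesssim\beta,\qquad|Dg(b)-\hat AN|_*\lesssim\beta.
$$

So $b\mapsto b-(\hat AN)^{-1}g(b)$ is a $1/2$-contraction of the unit ball. Its fixed point $b_*$ satisfies $|b_*|\lesssim\beta$, and

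$$
|b-b_*|\lesssim|g(b)|\lesssim|b-b_*|\qquad(|b|\le1).\tag{A.4}
$$

Suppose a round starts at $b_0$, with $e_0=|b_0-b_*|\le1/2$. By (A.3), $|L-Dg(b_0)|_{\rm F}\lesssim\beta h\sqrt m$, so $|L^{-1}|_{\rm op}\lesssim1$. For $|b-b_*|\le e_0$,

$$
|b-L^{-1}g(b)-b_*|\le C\beta(e_0+h\sqrt m)|b-b_*|\le\max(e_0,\varepsilon^2)\,|b-b_*|.
$$

The error never increases. While it exceeds $\varepsilon^2$, each round replaces $e_0$ by at most $e_0^{m+1}$. The choice of $k$ gives $|\hat b-b_*|\le\varepsilon^2$.

**The residual.** Put $\Delta=\Lambda\varepsilon\sqrt m/\tau$, so that $\varepsilon\le\Delta\le\beta$. Let $L$ now be the final Jacobian. If $|b-\hat b|\lesssim\Delta$, then (A.3) and (A.4) give $|g(b)-L(b-\hat b)|\lesssim\Delta^2$. In our normalization $\zeta=(\tau/\varepsilon)ML(b-\hat b)$, and therefore

$$
\Big|\frac{F(\psi_U(t+Nb))}{\varepsilon}-\zeta\Big|\lesssim\frac{\tau\Lambda\Delta^2}{\varepsilon}=\frac{\Lambda^3\varepsilon m}{\tau}\le\tau^3m\le\frac{\beta}{\sqrt m}.\tag{A.5}
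$$

In (i), $b-\hat b=(\varepsilon/\tau)L^{-1}M^{-1}\zeta$ has norm $O(\Delta)$. Hence $|b|\lesssim\beta$, and (A.5) proves admissibility.

In (ii), $|f(a)|\le K\Delta$, so (A.2) gives $|\hat Aa|\lesssim\beta$. In the decomposition $a=t+Nb$ we thus have $|b|\lesssim\beta$, and $t$ meets the conditions used for the Newton iteration. By (A.4), $|b-\hat b|\lesssim\Delta$. Now (A.5) and admissibility show that the exponent in (3.3) is $O(\beta)$.

Finally, $|L-\hat AN|_*+|\hat A-A_U|_*\lesssim\beta$. The differential of $X\mapsto\frac12\log\det(XX^{\mathsf T})$ is bounded by $|dX|_*/\sigma_{\min}(X)$, and $|\det\hat AN|^2=\det(\hat A\hat A^{\mathsf T})$. Hence $|\det L|=\det(A_UA_U^{\mathsf T})^{1/2}e^{O(\beta)}$. Undoing the normalization proves (ii). ∎

**Lemma A.2.** *Let $U$ be $K$-regular and let $U^\circ=(x+\delta,\ \Xi+ve^{\mathsf T})$, where $e\in\mathbb R^J$ is a unit vector. Suppose that*

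$$
\|\delta\|\le K\tau\sqrt\kappa,\qquad|D\bar F(x)\delta|\le K\beta/\tau,\qquad|F(x+\delta)|\le K\varepsilon_0\sqrt m,
$$

$$
\|v\|\le K\sqrt\kappa,\qquad|D\bar F(x)v|\le K\beta .
$$

*Then $U^\circ$ is $C$-regular and $D(U^\circ)=D(U)e^{O(\beta)}$.*

*Proof.* Write $U^\circ=(x^\circ,\Xi^\circ)$. The bounds on $\|x^\circ-x_0\|$, $\|x^\circ\|$ and $\|\Xi^\circ\|_2$ follow from the triangle inequality. By (2.2),

$$
|D\bar F(x^\circ)x^\circ|\le|D\bar F(x)x|+|D\bar F(x)\delta|+\|\delta\|\,\|x^\circ\|\lesssim\beta/\tau .
$$

Also,

$$
\sqrt J\,(A_{U^\circ}-A_U)=(D\bar F(x^\circ)-D\bar F(x))\Xi^\circ+D\bar F(x)v\,e^{\mathsf T}.
$$

Thus $|A_{U^\circ}-A_U|_*\lesssim\tau\kappa\sqrt m+\beta\lesssim\beta$. This controls the singular values and, as in Lemma A.1, the determinant. ∎

**Lemma A.3.** *Let $U$ be $K$-regular, let $a$ be $(K,\varepsilon)$-admissible, and suppose $|F(x)|\le K\varepsilon'\sqrt m$ for a second width $\varepsilon'$. Then $W_\varepsilon(U,a)$ and $W_{\varepsilon'}(U',-a)$ both equal $D(U)e^{O(\beta)}$.*

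*Proof.* By (3.1), $U'$ has the form in Lemma A.2, with

$$
\delta=(\rho-1)x+\Xi z,\qquad v=-\frac{|z|(2x+\delta)}{1+\rho},\qquad z=|z|e .
$$

Its hypotheses hold with a constant $C$, by (A.1), admissibility, $|z|\le K\tau$, and $|D\bar F(x)\Xi z|=\tau|A_Ua|\lesssim\beta$.

The code $-a$ is $(C,\varepsilon')$-admissible for $U'$, because $\psi_{U'}(-a)=x$ and $\|(\Xi+ve^{\mathsf T})a\|\le\|\Xi a\|+\|v\|\,|a|$. Apply Lemma A.1(ii) to $(U,a)$ and to $(U',-a)$. ∎

For a Cameron–Martin vector $\delta$ of $\gamma$, write $|\delta|_\gamma$ for its norm and $\langle\delta,\cdot\rangle_\gamma$ for the associated Gaussian linear functional.

**Lemma A.4.** *Suppose $x=x_0$ satisfies (A.1) with constant $K_0$, and the covariance of $D\bar F(x)\xi$, $\xi\sim\gamma$, lies between $I/2$ and $I$. Fix a Cameron–Martin vector $\delta$ and $p>0$. There is $K=K(p,K_0)$ such that, for small enough $\beta$, the following hold together with probability at least $1-p$. The ensemble $U$ is $K$-regular, Algorithm 1 returns a $(K,\varepsilon)$-admissible code $a$, and*

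$$
|a|\ge\sqrt J/K,\qquad|\langle\delta,\Xi a\rangle_\gamma|\le K\sqrt J\,|\delta|_\gamma .
$$

*Proof.* The singular values of a standard Gaussian $m\times2m$ matrix lie within $\sqrt m+s$ of $\sqrt{2m}$ with probability at least $1-2e^{-s^2/2}$ [14]. This controls $A_U$ for large $m$. For the finitely many remaining $m$, use that the matrix has full rank almost surely.

Next, $\mathbb E\|\Xi\|_2^2\le J\kappa$. We may generate $t$ as the orthogonal projection of an independent $t_0\sim\mathcal N(0,I_J)$ onto $\ker\hat A$. Conditional Jensen's inequality gives $\mathbb E\|\Xi t\|^2\le\mathbb E\|\Xi t_0\|^2\le J\kappa$. Given a regular $U$, both $|t|^2$ and $|\zeta|^2$ have law $\chi_m^2$. Markov's inequality and Lemma A.1(i) now give regularity and admissibility, after enlarging $K$. The lower bound on $|a|$ follows from $|a|\ge|t|$.

Finally, $\theta=(\langle\delta,\xi_j\rangle_\gamma)_j$ satisfies $\mathbb E(\theta\cdot t)^2\le\mathbb E|\theta|^2=J|\delta|_\gamma^2$. When $|b|\le1$ we have $|\theta\cdot a|\le|\theta\cdot t|+|\theta|$. Markov's inequality finishes the proof. ∎

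## Appendix B. Proof of Theorem 3.1

**Reversibility and cost.** If $x\sim\pi$, then by (3.2) the density of $(U,a)$ with respect to $\gamma^{\otimes(J+1)}(dU)\,da$ is proportional to

$$
\varphi(a)\exp\Big(-\frac{|F(x)|^2+|F(x')|^2}{2\varepsilon^2}\Big)W_\varepsilon(U,a).
$$

The involution $(U,a)\mapsto(U',-a)$ preserves the reference measure and every factor but the last. Acceptance replaces that factor by $W_\varepsilon(U,a)\wedge W_\varepsilon(U',-a)$, which is also preserved (compare [26]). The joint law of consecutive states is therefore symmetric, and so is that of their $u$-components.

A step performs the computations of Algorithm 1 twice. It thus uses at most $4mk+6m+4$ forward solves.

**Nearby states have overlapping transitions.** Let $\Omega=\Omega_1(r)\cap\{|r|\le R\}$. We claim that, for a small absolute $\beta$,

$$
u\in\Omega,\quad\operatorname{dist}(u,\tilde u)\le\beta\tau\quad\Longrightarrow\quad d_{\rm TV}(P(u,\cdot),P(\tilde u,\cdot))\le\tfrac12.\tag{B.1}
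$$

Lift both states with the same standard Gaussian vector $\zeta_0$:

$$
x=(u,\ c\,r(u)+\varepsilon\zeta_0),\qquad\tilde x=(\tilde u,\ c\,r(\tilde u)+\varepsilon\zeta_0).
$$

Then $\delta=\tilde x-x$ satisfies $|\delta|_\gamma\le\beta\tau$. Fix $\zeta_0$ with $|\zeta_0|\le10\sqrt m$, an event of probability at least $0.99$.

Use Appendix A with $x_0=x$, $M=M(u)\succeq I$ and $\|(u,\eta)\|=\|u\|$. We have

$$
F(x)=\varepsilon^2r(u)-c\varepsilon\zeta_0,\qquad D\bar F(x)x=M^{-1}\big(Dr(u)u-c^2r(u)-c\varepsilon\zeta_0\big).
$$

Since $\tau R\le\beta$, condition (A.1) holds with an absolute constant. Likewise $|F(\tilde x)|\lesssim\varepsilon\sqrt m$. The covariance of $D\bar F(x)\xi$ lies between $c^2I$ and $I$. In particular, $|D\bar F(x)v|\le|v|_\gamma$ for all Cameron–Martin vectors $v$.

Let $\mathcal E$ be the event of Lemma A.4 with failure probability $0.01$. Its constant $K$ is absolute. For $(\Xi,a)\in\mathcal E$, define

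$$
\tilde U=(\tilde x,\ \Xi+ve^{\mathsf T}),\qquad e=z/|z|,\qquad v=-\rho\delta/|z| .
$$

The two ensembles decode $a$ to the same point: $\psi_{\tilde U}(a)=\psi_U(a)=x'$. Since $|z|\ge\tau/K$, we have $|v|_\gamma\le K\beta$. Lemma A.2 therefore applies to $\tilde U$, and $a$ is $(C,\varepsilon)$-admissible for $\tilde U$. By Lemma A.3, the four weights

$$
W_\varepsilon(U,a),\quad W_\varepsilon(U',-a),\quad W_\varepsilon(\tilde U,a),\quad W_\varepsilon(\tilde U',-a)
$$

all equal $D(U)e^{O(\beta)}$.

The probability of an accepted move from $\tilde x$ into a set $S$ is

$$
\iint\mathbf 1_S(x')\,\varepsilon^{-m}\varphi(a)e^{-|F(x')|^2/2\varepsilon^2}\big[W_\varepsilon(\tilde U,a)\wedge W_\varepsilon(\tilde U',-a)\big]\,\gamma^{\otimes J}(d\tilde\Xi)\,da,
$$

where $\tilde U=(\tilde x,\tilde\Xi)$ and $x'=\psi_{\tilde U}(a)$. For fixed $a$, substitute $\tilde\Xi=\Xi+ve^{\mathsf T}$. This is a deterministic translation. By the Cameron–Martin formula [7], it contributes the factor

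$$
\exp\big(-\langle v,\Xi e\rangle_\gamma-|v|_\gamma^2/2\big).
$$

On $\mathcal E$ we have $|\langle v,\Xi e\rangle_\gamma|\le|\langle\delta,\Xi a\rangle_\gamma|/(|z||a|)\le K^3\beta$. Restricting the integral to $\mathcal E$ thus bounds it below by

$$
e^{-C\beta}\iint_{\mathcal E}\mathbf 1_S(\psi_U(a))\,q_U^\varepsilon(a)\,\gamma^{\otimes J}(d\Xi)\,da .
$$

The same lower bound holds for an accepted move from $x$. Integrate over $\zeta_0$ and project onto the $u$-component. The two transition laws dominate a common measure of mass at least $0.98e^{-C\beta}\ge1/2$. This proves (B.1).

**Conductance.** The rest is the standard argument of [19]. Let $\mu(S)\le1/2$ and define

$$
S_1=\{u\in S\cap\Omega:P(u,S^c)<\tfrac14\},\qquad S_2=\{u\in S^c:P(u,S)<\tfrac14\},
$$

and $S_3=\mathbb X\setminus(S_1\cup S_2)$. By (B.1), $S_1$ and $S_2$ are at distance at least $\beta\tau$. Each has measure at least $\mu(S)-\mu(S_3)$. Hence (2.4) gives $\mu(S_3)\ge\alpha\beta\tau\mu(S)/2$.

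Put $s=p/(2w)$. By reversibility and (3.4),

$$
\int_SP(u,S^c)\,d\mu\ge\frac{\mu(S_3)-\mu(\Omega^c)}{8}\ge\frac{\alpha\beta\tau}{16}\,(\mu(S)-s).
$$

We use the following theorem of Lovász and Simonovits [19]. Suppose a lazy reversible chain has an atomless stationary law $\mu$, and the stationary flow out of $S$ is at least $\phi(\mu(S)-s)$ whenever $s<\mu(S)\le1/2$. Then, from any initial law $\nu\le w\mu$, its total variation error after $n$ steps is at most $ws+w(1-\phi^2/2)^n$.

For $\bar P$ we may take $\phi=\alpha\beta\tau/32$, which gives the stated bound. ∎

## Appendix C. Proofs of Theorem 3.2 and Corollary 3.3

**Theorem 3.2.** Define two sub-probability measures on pairs $(U,a)$. Under $\nu$, draw $x\sim\mu_{\sigma_1}$ and make a proposal of width $\sigma$. Under $\nu'$, draw the starting point from $\mu_\sigma$, make a proposal of width $\sigma_1$, and apply the involution.

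The output law dominates the $x'$-marginal of $\nu$, and $\mu_\sigma$ dominates the $x'$-marginal of $\nu'$. By (3.2), their densities with respect to

$$
\varphi(a)\exp\Big(-\frac{|F(x)|^2}{2\sigma_1^2}-\frac{|F(x')|^2}{2\sigma^2}\Big)\gamma^{\otimes(J+1)}(dU)\,da
$$

are constant multiples of $W_\sigma(U,a)$ and $W_{\sigma_1}(U',-a)$, respectively.

Let $\mathcal E$ be the set where both weights are positive and their ratio lies in $[e^{-p},e^p]$. Any starting point in the set in (3.5) satisfies the hypotheses of Lemma A.4, with itself as base point. For small $\beta$, Lemmas A.3 and A.4 therefore give $\nu(\mathcal E)\ge1-2p$. Exchanging the two widths gives $\nu'(\mathcal E)\ge1-2p$.

On $\mathcal E$, the ratio $d\nu/d\nu'$ varies by a factor of at most $e^{2p}$. Hence $\nu(\cdot\mid\mathcal E)\ge e^{-2p}\nu'(\cdot\mid\mathcal E)$. The output law and $\mu_\sigma$ thus dominate a common measure of mass $(1-2p)e^{-2p}\ge1-4p$. ∎

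**Corollary 3.3.** It suffices to obtain error $9p$ for small $p$.

Choose a bounded set of prior mass at least $1-p^2/2$ on which $D\mathcal G\,\mathcal C\,D\mathcal G^*$ is uniformly invertible. This set lies in $\Omega_0(\mathcal G)$ if the seminorm is a large multiple of the norm of $\mathbb X$ and $\kappa,R,\Lambda$ are large. Set $K_0=\sqrt2/p$ and fix $\tau$ as in Theorem 3.2.

Let $\lambda_s$ be the law of the data at noise level $s$. If $y\sim\lambda_s$ and $u\sim\mu_s$ given $y$, then $u\sim\mu_0$ and $(y-\mathcal G(u))/s\sim\mathcal N(0,I)$. The expected posterior mass outside the set in (3.5) is therefore at most $p^2$. By Markov's inequality, (3.5) fails at level $s$ with $\lambda_s$-probability at most $p$.

A $C^1$ image of a Gaussian measure has a Lebesgue density if its matrix $D\mathcal G\,\mathcal C\,D\mathcal G^*$ is almost surely invertible [9]. Hence $\lambda_s$ converges in total variation as $s\to0$. Fix $\sigma_1\le\tau^4/\Lambda^3$ so that $d_{\rm TV}(\lambda_\sigma,\lambda_{\sigma_1})\le p$ for all $\sigma\le\sigma_1$. Under $\lambda_\sigma$, both instances of (3.5) then hold with probability at least $1-3p$.

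Sample $\mu_{\sigma_1}$ by drawing from the prior and accepting with probability $\exp(-|\mathcal G-y|^2/2\sigma_1^2)$. By dominated convergence, some fixed number of trials fails with probability at most $p$ under $\lambda_{\sigma_1}$, and so at most $2p$ under $\lambda_\sigma$. Then apply Theorem 3.2.

The expected error is at most $3p+2p+4p$. The last step costs at most $2mk+3m+2$ solves, where $k=\log\log(1/\sigma)/\log(m+1)+O(1)$. This gives (3.6). ∎

## Appendix D. Proof of Theorem 3.4

**Upper bound.** Each $\mathcal G\in\mathcal A_m$ is a diffeomorphism with a $2$-Lipschitz inverse, and $|\mathcal G^{-1}(0)|\le2$. The density of $\mathcal G(u)$ under the prior is bounded above everywhere, and below on the unit ball, by positive constants depending only on $m$. Consequently, for $s\le1$,

$$
\text{under }\mu_s,\text{ the density of }\mathcal G(u)/s\text{ at }v\text{ is at most }C_me^{-|v|^2/2}.\tag{D.1}
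$$

Take $\|\cdot\|=\sqrt2\,|\cdot|$, $\kappa=2m$ and $\Lambda=2$. For any tolerance, (D.1) gives (3.5) with $K_0$ and $R$ uniform over $\mathcal A_m$. Rejection sampling at a fixed level $\sigma_1$ also has a uniformly positive acceptance probability. Theorem 3.2 gives the upper bound.

**A random forward map.** We hide the root behind a nested sequence of linear systems. Let $\chi$ be a smooth function that equals $1$ on the ball of radius $1/2$ and vanishes outside the unit ball. Fix a unit vector $e$ and a sufficiently small $\ell_0=\ell_0(m)$, and put $\ell_{j+1}=\ell_j^{4m}$.

Let $H_j$ be independent $m\times m$ standard Gaussian matrices. Set $\bar H_j=H_j$ if $|H_j|_{\rm op}\le\ell_j^{-1/2}$, and $\bar H_j=0$ otherwise. By Markov's inequality, $\bar H_j\ne H_j$ with probability at most $m^2\ell_j$.

Starting from $\mathcal G_0(u)=u$, $A_0=I$ and $c_0=0$, define

$$
\mathcal G_{j+1}(u)=\mathcal G_j(u)+\ell_j^2\,\chi\Big(\frac{u-c_j}{\ell_j}\Big)\big(\bar H_j(u-c_j)+\ell_je\big),
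$$

$$
A_{j+1}=A_j+\ell_j^2\bar H_j,\qquad c_{j+1}=c_j-\ell_j^3A_{j+1}^{-1}e .
$$

The $j$th perturbation has $C^2$ norm $O_m(\ell_j^{1/2})$. For small $\ell_0$, every $\mathcal G_j$ thus belongs to $\mathcal A_m$, and $|A_j-I|_{\rm op}\le1/2$.

Let $B_j$ be the ball with centre $c_j$ and radius $\ell_j$. The ball $B_{j+1}$ lies within $\ell_j/2$ of $c_j$. By induction, $\mathcal G_j(u)=A_j(u-c_j)$ on $B_j$, and all later maps agree with $\mathcal G_j$ outside $B_j$.

**Each level withstands $m-1$ queries.** Fix the random seed of an algorithm, and count its output as one more query. Divide the queries into blocks of $m-1$, numbered from $0$, padding the last block if needed. Answer block $j$ using $\mathcal G_{j+1}$.

Condition on $H_0,\dots,H_{j-1}$. For the analysis of block $j$, compute its answers with $H_j$ in place of $\bar H_j$. An answer at $u$ depends on $H_j$ only through $H_j(u-c_j)$.

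As is usual for matrix–vector lower bounds [25], orthonormalize the displacements $u-c_j$ successively. Add an arbitrary orthogonal unit vector whenever a displacement is redundant. This gives $v_1,\dots,v_{m-1}$, and each $H_jv_i$ is standard Gaussian given the earlier products.

Put $w_i=A_jv_i+\ell_j^2H_jv_i$. The span of $e,w_1,\dots,w_{i-1}$ is a proper subspace, determined before $H_jv_i$ is revealed. The distance of $w_i$ from it is therefore at least $\ell_j^3$, except with probability at most $\ell_j$.

Outside an event of probability $(m^2+m)\ell_j$, we thus have $\bar H_j=H_j$, $|w_i|\le2$, and

$$
|\det(e,w_1,\dots,w_{m-1})|\ge\ell_j^{3(m-1)}.
$$

The distance from $e$ to the span of the $w_i$ is then at least $(\ell_j^3/2)^{m-1}$. Every query $u$ in the block satisfies

$$
2|u-c_{j+1}|\ge|A_{j+1}(u-c_j)+\ell_j^3e|\ge2^{1-m}\ell_j^{3m}>2\ell_{j+1},
$$

so it lies outside $B_{j+1}$.

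**Conclusion.** Choose $\ell_0$ so that $\sum_j(m^2+m)\ell_j\le1/4$. Suppose the algorithm makes fewer than $(m-1)n$ forward solves. With probability at least $3/4$, all answers agree with $\mathcal G_n$ and the output lies outside $B_n$. Averaging over the seed, some fixed realization of $\mathcal G_n$ makes the output miss $B_n$ with probability at least $3/4$.

Let $n$ be the largest integer with $\ell_n^2\ge\sigma$. Since $\ell_n=\ell_0^{(4m)^n}$,

$$
n=\frac{\log\log(1/\sigma)}{\log(4m)}-O_m(1).
$$

Outside $B_n$ we have $|\mathcal G_n|/\sigma\ge\ell_n/(2\sigma)\ge\sigma^{-1/2}/2$. By (D.1), $\mu_\sigma(B_n)\to1$ uniformly over the realizations. The total variation error is at least $3/4-o(1)$, which exceeds $p$. Hence $Q(\sigma)\ge(m-1)n$ for all small $\sigma$. ∎
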